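# A Forward Policy That Never Sees the Condition Can Reach the Prior Exactly, Except in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional diffusion Schrödinger bridge (CDSB) estimator for off-policy evaluation is analysed as one bridge for each state–action pair. In its implementation, only the backward network receives that pair as a condition. We ask whether a single forward policy of finite energy can carry all transition laws to the Gaussian prior in finite time. In every dimension $d\ge2$ it can, and the policy need not depend on the decision process at all. We construct a smooth drift of polynomial growth under which the diffusion has law exactly $N(0,I)$ at time $T$ from every starting point. For large $T$, its relative entropy with respect to the Ornstein–Uhlenbeck process is at most $de^{-cT}$. In dimension one, no such policy of finite energy exists, even among measurable ones, and accuracy $\varepsilon$ costs $(\frac14+o(1))\log(1/\varepsilon)$.

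## 1 Introduction

Model-based off-policy evaluation (OPE) learns the transition laws of a Markov decision process (MDP) and then simulates the target policy. The CDSB estimator (Anonymous) represents each law $T_t(\cdot|s,a)$ by a Schrödinger bridge. A bridge reaches the prior exactly, whereas Ornstein–Uhlenbeck (OU) noising only approaches it. This is why the CDSB error bound has no initialization term.

That analysis lets both the forward and the backward policy depend on $(t,s,a)$. In the architecture of its Section 5.2, which follows Chen et al. (2023), only the backward policy is conditioned. The forward policy must then send many different laws to the same law.

This looks impossible. Backward uniqueness normally prevents two solutions of a parabolic equation from merging, and the known ways around it use coefficients that blow up at an endpoint of the time interval. We show that the answer depends on the dimension.

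**Contributions.** First, for $d\ge2$ we construct a smooth forward policy of finite energy whose time-$T$ transition kernel is exactly the prior. Second, we show that its energy can be exponentially small in $T$, although the exponent is at best half of the one available to a conditioned policy. Third, for $d=1$ we prove impossibility, find the sharp cost of an approximate solution, and exhibit the resulting bias in OPE.

### 1.1 Related Work

**Conditional bridges.** Shi et al. (2022) condition both directions of the bridge. Domingo-Enrich et al. (2024) obtain independent endpoints from a noise schedule that is singular at an endpoint. Brešar & Mijatović (2024) show that ergodic forward drifts of linear growth cannot do much better than OU noising.

**Forgetting in finite time.** The closest result we know is due to Rowan (2024), following Hofmanová et al. (2023). He constructs flows on the torus that take every initial density to the uniform one at time one. They are singular at that time and not integrable in time. Our drift is smooth on the closed time interval and has finite energy. Unlike his, it is compressible and designed for a single noise level. For bounded drifts, merging is excluded (Lions & Malgrange, 1960; Poon, 1996), and the fastest decay is doubly exponential (Rowan, 2025; Kukavica & Xu, 2026).

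**Borrowed ideas.** We alternate corrections with free smoothing, as Lebeau & Robbiano (1995) do in heat control. We use spare states as memory, as Owen et al. (2019) do for master equations. We also use the averaged drift of Gyöngy (1986) and the norming sets of Jetter et al. (1999). The one-dimensional proof combines Moser's (1964) logarithmic transform with Föllmer's (1986) principle that finite entropy controls Fisher information.

## 2 Problem Formulation

**Symbols and notations.** The MDP has state space $\mathcal S=[0,1]^d$, transition laws $T_t(\cdot|s,a)$ and bounded rewards. A target policy $\pi$ has value $V^\pi$. Write $\gamma=N(0,I)$ and $B(\rho)=(-\rho,\rho)^d$. Separation of points is measured in the sup norm. For a signed measure, $\|\mu\|$ is the mass of $|\mu|$, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. The OU kernel is $O_t(x,\cdot)=N(e^{-t}x,(1-e^{-2t})I)$.

**Problem setup.** With the reference process suggested for CDSB, the forward equation is

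$$dX_r=\big(-X_r+u(r,X_r)\big)dr+\sqrt2\,dW_r,\qquad 0\le r\le T.\tag{1}$$

The forward policy $u$ is *blind*: it depends on $(r,x)$ only. Its energy from an initial law or point $\mu$ is

$$\mathcal E(u,\mu)=\tfrac14\,\mathbb E_\mu\int_0^T|u(r,X_r)|^2dr .$$

This is the relative entropy with respect to the OU process started from $\mu$, which is the objective of the bridge problem. Call $u$ *exact* if $X_T\sim\gamma$ from every starting point in $\mathcal S$.

To isolate the effect of blindness, we give the estimator the true rewards and a perfect backward sampler. Let $X_0\sim T_t(\cdot|s,a)$. The sampler draws $Y\sim\gamma$ and returns a sample from the law of $X_0$ given $X_T=Y$. It is well defined when $\gamma$ is absolutely continuous with respect to the law of $X_T$. Write $\widehat V^\pi$ for the value of $\pi$ in the resulting model. If $u$ is exact, then $\widehat V^\pi=V^\pi$.

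If the stacked vector $(s,a,s')$ is diffused instead of the next state $s'$, our positive result applies with $d$ equal to the dimension of that vector.

## 3 A Blind Forward Policy

### 3.1 Scales

Let $d\in\{2,3\}$. Let $K\ge6$ be the constant fixed in Appendix A.1, and let $T$ be sufficiently large. In this section, in Appendix A.1 and in Appendix A.4, the constants $c,C>0$ depend only on $d$ and $K$. Put

$$\kappa=(1+1/K)^{1/3},\qquad \rho_0^2=\frac{T}{4(K+2)},\qquad \rho_n=\kappa^n\rho_0,\qquad \delta_n=\kappa^{-n},\qquad m_n=\frac{\rho_n^2}{\delta_n},$$

$$h_n=\rho_n^{-6},\qquad L_n=20^n\rho_0^3,\qquad \theta_n=e^{-3m_n},\qquad \eta_n=e^{-Km_{n+1}}=e^{-(K+1)m_n}.$$

Level $n$ has a *station* $p_n=L_ne_1$ and a grid $Z_n=2\rho_ne_1+(h_n\mathbb Z\cap[0,\rho_n])^d$. A node of a product grid is *interior* if none of its coordinates is extreme.

Within level $n$ we drop the index, and a superscript $-$ refers to level $n-1$. Note that

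$$\rho^2\le m\le\rho^3\le L\le\rho^C,\qquad \delta\ge1/\rho,\qquad T\le\rho^3 .$$

Let $\lambda$ be a sufficiently large fixed power of $\rho$. Let $g_b$ be $N(b,I/\lambda)$ conditioned on $b+B(h/100)$. A quantity is *negligible* if it is $O(e^{-\rho^4})$, and $\approx$ means equality up to a negligible error in norm. Negligible errors are $o(\eta_n)$.

### 3.2 Sorting and Switching

We specify the total drift $-x+u$. Wherever nothing is specified, $u=0$.

Let $Z=Z^1\times\dots\times Z^d$ be finite, with $\min Z^1\ge2\rho$. Put $F^1=[-\rho,\rho]\cup Z^1$. For $i\ge2$, put $F^i=Z^i$ when $x_1>3\rho/2$, and $F^i=[-\rho,\rho]$ otherwise. To **sort onto $Z$**, use the following drift on $B(L/2)$. Its $i$th component is $-x_i$ if $x_i\in F^i$. Otherwise it has size $\lambda$ and points toward a nearest point of $F^i$. This leaves $u=0$ on $B(\rho)$. Lemma 2 describes its effect.

Lemma 3 provides a *switch*, a drift that moves particles between two finite sets according to any prescribed stochastic matrix. We use it in two ways.

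- To **hold** a set, run the switch with the identity matrix in $D_{\rm far}=B(2L)\cap\{x_1>L/2\}$.
- To **route**, run a switch in $B(2L)\cap\{x_1>3\rho/2\}$, and keep the sorting drift on $B(L/2)\cap\{x_1\le3\rho/2\}$.

### 3.3 Nested Levels

Level $0$ acts on an interval $I_0$ of length $T/2+2$ centred in $[0,T]$. Level $n$ acts on the interval $I_n$ obtained by extending $I_{n-1}$ by $3\delta_n$ on each side. All these intervals lie in $[1,T-1]$.

Level $n$ catches the rare particles that reach its grid. It stores them while the inner levels make the other particles nearly forget their origin. It then releases them in proportions chosen to cancel the remaining memory.

This correction is signed, so it must be added to a positive baseline release that is independent of the starting point. The previous level supplies the baseline by leaving a fraction $\theta^-$ of the particles at its station.

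Put $\bar Z=Z\cup\{p\}$. Define a probability vector on $\bar Z$ by $\omega_p=\theta/\theta^-$ and $\omega_k=(1-\omega_p)/|Z|$ for $k\in Z$. The *slot* of $k\in Z$ is the point $p+k$, and the slot of $p$ is $p$. The corrections $\beta_{jk}$, for $j\in Z$ and $k\in\bar Z$, are chosen in Appendix A.1. They satisfy

$$\sum_k\beta_{jk}=0,\qquad|\beta_{jk}|\le\theta^-\omega_k.\tag{2}$$

**Algorithm 1: Level $n\ge1$.** Step 4 occupies $I_{n-1}$. Every other step lasts $\delta$.

1. Hold $\{p\}$.
2. Sort onto $Z$, and hold $\{p\}$.
3. Route as follows.
   - Send $j\in Z$ to $p^-$ with probability $1-\theta^-$, and to the slot of $k\in\bar Z$ with probability $\theta^-\omega_k+\beta_{jk}$.
   - Send $p$ to $p^-$ with probability $\frac{1-\theta^-}{1-\theta}$, and to the slot of $k\in Z$ with probability $\frac{\theta^-\omega_k}{1-\theta}$.
4. Hold the slots, while the lower levels act inside $B(L/10)$.
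5. Sort onto $\{p^-\}$, and hold the slots.
6. Route the slot of $k$ to $k$, and route $p^-$ to $k$ with probability $\omega_k$, for $k\in\bar Z$.
7. Hold $\{p\}$.

## 4 Theoretical Analysis of Blind Forward Policies

**Theorem 4.1** Let $d\ge2$ and $T>0$. There is a policy $u\in C^\infty([0,T]\times\mathbb R^d;\mathbb R^d)$ of polynomial growth such that, from every starting point in $\mathbb R^d$, the solution of (1) does not explode and $X_T\sim\gamma$. Moreover,

$$\sup_{x\in\mathcal S}\mathcal E(u,x)\le C_T\,d,$$

where $C_T<\infty$ depends only on $T$. There are universal constants $c,T_0>0$ such that $C_T\le e^{-cT}$ for $T\ge T_0$. In particular, this one policy gives $\widehat V^\pi=V^\pi$ for every MDP on $\mathcal S$ and every $\pi$.

Thus a forward process needs no knowledge of the data to reach the prior in finite time at finite cost. Steering one known law to $\gamma$ is easy, so the main task is to erase the starting point. This can be done by acting only in the far tails.

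**Theorem 4.2** Let $d\in\{2,3\}$ and let $T$ be sufficiently large. There is a smooth $u$ with $|u(r,x)|\le|x|^C$, vanishing for $x\in B(c\sqrt T)$ and for $r\notin[1,T-1]$, such that:

1. Equation (1) does not explode, and the law $\nu$ of $X_T$ is the same from every starting point.
2. $\int e^{c|y|^2}d\nu<\infty$.
3. $\mathcal E(u,\mu)\le e^{-cT}$ when $\mu$ is $\gamma$ or a point of $\mathcal S$.

The restriction on the dimension is necessary. Let $F_0(x)=x^4(1-x)^4\mathbf 1_{[0,1]}(x)$, and consider the positive probability densities $\psi_\pm=1\pm F_0'/2$ on $[0,1]$.

**Theorem 4.3** Let $d=1$ and let $u$ be Borel. Let $\mathbb P$ be any weak solution of (1) from the uniform law on $\mathcal S$, with energy $\mathcal E<\infty$. Let $\mu_\pm$ be the laws of $X_T$ under the solutions $\mathbb P_\pm=\psi_\pm(X_0)\mathbb P$. Then

$$\mathrm{TV}(\mu_+,\mu_-)\ge e^{-4\mathcal E-2T-13}.\tag{3}$$

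In one of two fixed OPE problems of horizon two, $\widehat V^\pi$ is therefore undefined or strictly larger than $V^\pi$. For fixed $T$, the least energy $\mathcal E$ needed to bring every starting point of $\mathcal S$ within total variation $\varepsilon$ of $\gamma$ is $(\frac14+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$.

Blindness has a price in higher dimensions too.

**Theorem 4.4** There are universal constants $c,T_0>0$ such that, for $T\ge T_0$, every exact, locally bounded, non-explosive policy satisfies $\sup_{x\in\mathcal S}\mathcal E(u,x)\ge ce^{-T}$.

A conditioned bridge costs at most $\sup_{x\in\mathcal S}\mathrm{KL}(\gamma|O_T(x,\cdot))=O(de^{-2T})$, because the independent coupling is feasible. So for fixed $d\ge2$ and a small energy budget $\varepsilon$, diffusion time about $\frac12\log(1/\varepsilon)$ suffices with conditioning. Without conditioning, the required time lies between about $\log(1/\varepsilon)$ and $C\log(1/\varepsilon)$.

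## 5 Conclusions

Withholding the state–action pair from the forward policy forces a bias at finite energy exactly when the diffused variable is scalar. In all other dimensions, one smooth policy serves every MDP.

These are existence and impossibility results. We do not claim that likelihood training finds our policy, or that it meets the global Lipschitz assumption of the CDSB discretization bound. The best exponent $c\in(0,1]$ in Theorem 4.1 remains open.

## References

- Anonymous. Schrödinger bridge to bridge generative diffusion method to off-policy evaluation. Manuscript under review.
- M. Brešar and A. Mijatović. Non-asymptotic bounds for forward processes in denoising diffusions: Ornstein–Uhlenbeck is hard to beat. arXiv:2408.13799, 2024.
- Y. Chen et al. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. ICML, 2023.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer and R. T. Q. Chen. Adjoint matching. arXiv:2409.08861, 2024.
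- H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.
- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 1986.
- M. Hofmanová, U. Pappalettera, R. Zhu and X. Zhu. Anomalous and total dissipation due to advection by solutions of randomly forced Navier–Stokes equations. arXiv:2305.08090, 2023.
- K. Jetter, J. Stöckler and J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68, 1999.
- I. Kukavica and Q. Xu. Quantitative parabolic decay with bounded drift. arXiv:2610.02685, 2026.
- G. Lebeau and L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. PDE* 20, 1995.
- J.-L. Lions and B. Malgrange. Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.* 8, 1960.
- J. Moser. A Harnack inequality for parabolic differential equations. *Comm. Pure Appl. Math.* 17, 1964.
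- J. Owen, A. Kolchinsky and D. Wolpert. Number of hidden states needed to physically implement a given conditional distribution. *New J. Phys.* 21, 2019.
- C.-C. Poon. Unique continuation for parabolic equations. *Comm. PDE* 21, 1996.
- K. Rowan. Accelerated relaxation enhancing flows cause total dissipation. arXiv:2401.15001, 2024.
- K. Rowan. Superexponential dissipation enhancement on $\mathbb T^d$. arXiv:2509.02081, 2025.
- Y. Shi, V. De Bortoli, G. Deligiannidis and A. Doucet. Conditional simulation using diffusion Schrödinger bridges. UAI, 2022.

## A Appendix

Lemmas 1–4 are stated and proved in Appendix A.4. For bounded Borel $u$, equation (1) is weakly well posed by Girsanov's theorem. Two such equations have the same law until the path leaves a region where their drifts agree.

### A.1 Proof of Theorem 4.2

Put $I_{-1}=\emptyset$. We construct $u_n\in C_c^\infty(U_n)$ with $|u_n|\le\rho_n^C$, where

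$$U_n=\big(I_n^\circ\times D_{\rm far}\big)\cup\big((I_n^\circ\setminus I_{n-1})\times(B(2L_n)\setminus\overline{B(\rho_n)})\big).$$

These open sets are disjoint. Let $P_n$ be the transition kernel across $I_n$ under $u_0+\dots+u_n$. We prove by induction that there are probability measures $\nu_n$ such that:

- **(a)** $\|P_n(x)-(1-\theta_n)\nu_n-\theta_ng_{p_n}\|\le\eta_n$ for $x\in B(2\rho_n)$.
- **(b)** $\|P_n(x)-\nu_n\|\le\eta_n$ for $x\in p_n+B(h_n/10)$.
- **(c)** $\nu_n(B(L_n/3)^c)\le(n+1)\theta_n$ and $\nu_n(B(\sqrt\kappa\rho_n)^c)\le e^{-c\rho_n^2}$.

**Smoothness.** It suffices to obtain (a) and (b) with $\eta_n/2$ for a Borel $u_n$ that vanishes almost everywhere outside $U_n$. Indeed, approximate it boundedly and almost everywhere by $\tilde u\in C_c^\infty(U_n)$. By Girsanov's theorem and Cauchy–Schwarz, the relative entropy between the two processes is at most a fixed multiple of $(\mathbb E_x^{\rm OU}\int|u_n-\tilde u|^4dr)^{1/2}$. This tends to zero uniformly in $x$, since OU densities are bounded away from the initial time. Pinsker's inequality completes the reduction.

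**Level 0.** Use four steps:

1. Hold $\{p\}$ for time $T/4$.
2. Sort onto the single node $j=2\rho e_1$ for time $1$, while holding $\{p\}$.
3. Route for time $1$, as specified below.
4. Hold $\{p\}$ for time $T/4$.

Let $q$ be the probability that a particle with law $\gamma$ is sorted to $j$. Lemma 2 gives $q\ge\frac12\gamma(j+B(h/10))\ge\theta_0$. Route $j$ to $p$ with probability $\theta_0/q$, and otherwise to $j$. Route $p$ to $j$.

From $B(3\rho)$, the OU law at time $T/4$ is within $C\rho e^{-T/4}=o(\eta_0)$ of $\gamma$. By Lemma 1, the OU path reaches $D_{\rm far}$ with negligible probability. Applying this in the first and last steps proves (a) and (b) with $\nu_0=\gamma$. Property (c) is a Gaussian tail bound.

**The law produced by level $n$.** Write $\eta=\eta_{n-1}=e^{-Km}$ and $\Lambda=\sum_{k\in\bar Z}\omega_kg_k$.

Let $J(y)$ be the law after Steps 4–6 from $y\in B(L/10)$. By Lemma 1, the path stays in $B(L/5)$ during Step 4, except with negligible probability. So that step acts as $P_{n-1}$. By Lemmas 2 and 3, after a negligible modification,

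$$J(y)=(\text{a measure on }B(\rho+1))+\zeta(y)\Lambda,$$

where $\zeta(y)$ is the probability of being sorted to $p^-$ in Step 5. Define

$$A=g_{p^-}J,\qquad\Theta=(1-\theta^-)A+\theta^-\Lambda .$$

Here $g_{p^-}$ uses the parameters of level $n$, so (b) of level $n-1$ applies on its support. The station measure in (a) of level $n-1$ is carried by $p^-+B(h/10)$, because $h^-\le4h$. Steps 5–6 therefore map it to $\Lambda$, up to a negligible error. Hence (a) and (b) of level $n-1$ give

$$\|J(y)-\Theta\|\le3\eta\qquad\text{for }y\in B(\rho+1)\subset B(2\rho^-).\tag{4}$$

Suppose Step 2 starts at $z\in B(L/3)$. Let $q_j(z)$ be the probability that it ends in $j+B(h/10)$. Let $G(z,\cdot)$ be the law after Step 3, restricted to paths that end Step 2 in $B(\rho+h)$ and stay in $B(\rho+1)$ during Step 3. Put

$$E(z)=\int G(z,dy)\,(J(y)-\Theta).$$

Set $q_j$ and $E$ to zero outside $B(L/3)$. The signed measure $E(z)$ has total mass zero, and $\|E(z)\|\le3\eta$ by (4). None of $J,\Theta,q_j,E$ depends on $\beta$.

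A particle sorted to $j$ has law $\approx\Theta+\sum_k\beta_{jk}g_k$ after Step 6. Write $O=O_\delta$, with density $O(x,z)$. For a start at $x\in B(2\rho)$, the law after Step 6 is therefore

$$\approx\ \Theta+\int O(x,z)E(z)\,dz+\sum_jOq_j(x)\sum_k\beta_{jk}g_k.\tag{5}$$

Each term is a measure on $B(4\rho)$ plus a multiple of $g_p$. Up to a negligible error, Step 7 applies $O$ to the first part and fixes the second. Denote this linear operation by $\bar O$.

**Choosing the correction.** We apply Lemma 4 first in the initial variable and then in the final one.

For interior $j$, let $v_j=\int_{j+B(h)}q_j$, and let $\mu_j$ have density $q_j/v_j$ on $j+B(h)$. By Lemma 2(iii) and (iv),

$$v_j\ge\tfrac12(h/5)^d,\qquad Oq_j(x)\approx v_j\int O(x,\cdot)\,d\mu_j .$$

The function $z\mapsto\delta^{d/2}O(x,z)$ satisfies the hypothesis of Lemma 4, since $\delta/2\le1-e^{-2\delta}\le2\delta$. Take $a=6$ there, obtaining weights $\alpha_j$ and a constant $b_1$. Define

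$$E_j=v_j^{-1}\int_{B(6\rho)}\alpha_j(z)E(z)\,dz .$$

We have $O(x,B(6\rho)^c)\le2de^{-4m}$, and every fixed power of $\rho$ is at most $e^m$. It follows that

$$\sum_j\|E_j\|\le\eta e^{(b_1+1)m},\qquad\Big\|\int O(x,z)E(z)dz-\sum_jOq_j(x)E_j\Big\|\le\eta e^{-3m}.\tag{6}$$

Next apply Lemma 4 to the measures $g_k$ with $a=b_1+6$, obtaining weights $\alpha'_k$ and a constant $b_2$. Write $E_j=E'_j+t_jg_p$, with $E'_j$ carried by $B(4\rho)$. For interior $j$ and $k$, set

$$\beta_{jk}=-\int\alpha'_k\,dE'_j,\qquad\beta_{jp}=-t_j,$$

and set all other entries to zero. For $|f|\le1$, the function $Of$ satisfies the hypothesis of Lemma 4. Hence

$$\Big\|\Big(E_j+\sum_k\beta_{jk}g_k\Big)\bar O\Big\|\le e^{-(b_1+6)m}\|E_j\|.\tag{7}$$

The constants $b_1,b_2$ depend only on $d$, so we may fix $K=b_1+b_2+6$. The rows of $\beta$ sum to zero, because $E_j$ has mass zero and $\sum_k\alpha'_k=1$. Since $\theta^-\ge2\theta$, we also have

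$$|\beta_{jk}|\le\eta e^{(b_1+b_2+2)m}=e^{-4m}\le\theta/|Z|\le\theta^-\omega_k .$$

Thus (2) holds, and Step 3 uses a valid stochastic matrix.

**Closing the induction.** Define

$$\nu_n=\frac1{1-\theta}\Big[(1-\theta^-)A+\theta^-\sum_{k\in Z}\omega_kg_k\Big]\bar O .$$

Then $\Theta\bar O=(1-\theta)\nu_n+\theta g_p$. By (5)–(7), property (a) holds with error at most $3\eta e^{-3m}\le\eta_n/2$. The routing of $p$ in Step 3 gives (b) with negligible error.

For (c), let $\zeta=\int\zeta(y)\,g_{p^-}(dy)$ be the coefficient of $\Lambda$ in $A$. Lemma 2(iii), with (b) and (c) of level $n-1$, gives $\zeta\le n\theta^-+2\eta$. Consequently

$$\nu_n(B(L/3)^c)\le\zeta\theta/\theta^-+O(e^{-\rho^4})\le(n+1)\theta,$$

$$\nu_n(B(\sqrt\kappa\rho)^c)\le\zeta+2\theta^-+2d\,e^{-(\sqrt\kappa\rho-\rho-1)^2/4}\le e^{-c\rho^2}.$$

The last step uses $n\le C\log\rho$, and its constant $c$ does not depend on $n$.

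**Passing to the limit.** Put $u=\sum_nu_n$. The supports are disjoint, and $u_n$ vanishes on $B(\rho_n)$. So the sum is locally finite, $u$ is smooth, and $|u|\le|x|^C$.

Run (1) with $u_0+\dots+u_n$ from $x\in B(\rho_n/2)$. Let $\mathcal G_n$ be the event that the path stays in $B(L_{n+1}/2)$ during $I_n$ and in $B(\rho_{n+1})$ at all other times. Lemma 1 controls exits before and during $I_n$. Properties (a) and (c) place the path in $B(\sqrt\kappa\rho_n)$ at the end of $I_n$, except with probability $e^{-c\rho_n^2}$. Lemma 1 then controls later exits. Therefore

$$\Pr(\mathcal G_n^c)\le e^{-c\rho_n^2}.\tag{8}$$

The same bound holds when $X_0\sim\gamma$.

On $\mathcal G_n$ the path avoids every $U_k$ with $k>n$, so it also solves (1) with the full policy. Every $x$ lies in $B(\rho_n/2)$ for large $n$, so (8) excludes explosion.

By (a) and (8), the laws of $X_T$ from any two starting points differ by a quantity that tends to zero with $n$. They therefore equal one law $\nu$. By (8), $\nu(B(\rho_{n+1})^c)\le e^{-c\rho_n^2}$, which gives the exponential moment.

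Finally, start from $\gamma$ or from a point of $\mathcal S$. For $n\ge1$, the path meets $U_n$ only outside $\mathcal G_{n-1}$. By Lemma 1, it meets $U_0$ with probability at most $e^{-c\rho_0^2}$. Thus

$$\mathcal E\le T\sum_n\rho_n^{2C}e^{-c\rho_n^2}\le e^{-c'T}.\qquad\square$$

### A.2 Proof of Theorem 4.1

Let $d\in\{2,3\}$ and take the policy of Theorem 4.2. Starting from $\gamma$ and using data processing gives $\mathrm{KL}(\nu|\gamma)\le\mathcal E(u,\gamma)\le e^{-cT}$. We append two units of time that carry $\nu$ to $\gamma$.

Let $Y\sim\nu$ and $N\sim\gamma$ be independent. Let $f_\alpha$ be the density of $Y_\alpha=\alpha Y+\sqrt{1-\alpha^2}N$, and put

$$w_\alpha(x)=\frac{\mathbb E[Y|Y_\alpha=x]-\alpha x}{1-\alpha^2}.$$

Then $\nabla\log(f_\alpha/\gamma)=\alpha w_\alpha$, and the OU equation gives $\partial_\alpha f_\alpha=-\nabla\cdot(f_\alpha w_\alpha)$.

For $0\le\alpha\le1/e$, the field $w_\alpha(x)$ is jointly smooth. It has linear growth, by Jensen's inequality and the exponential moment of $\nu$, because the posterior density of $Y$ with respect to $\nu$ is at most $e^{C(1+|x|^2)}$.

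Choose a fixed smooth $\alpha(r)$ on $[0,2]$ that equals $e^{-r}$ on $[0,1]$, lies in $[0,1/e]$ on $[1,2]$, and vanishes at $2$. Use the policy $u=(\alpha+\alpha')w_\alpha$, which is zero on $[0,1]$. The curve $f_{\alpha(r)}$ solves its Fokker–Planck equation. Probability solutions are unique for smooth drifts of linear growth, so the final law is $f_0=\gamma$.

Let $\mathcal I$ denote Fisher information relative to $\gamma$. Along the OU flow, $\mathcal I$ contracts by the factor $e^{-2t}$ and equals the rate of decrease of relative entropy. Hence, for $0<\alpha\le1/e$,

$$\int|w_\alpha|^2f_\alpha=\alpha^{-2}\mathcal I(f_\alpha)\le e^2\,\mathcal I(f_{1/e})\le e^2\,\mathrm{KL}(\nu|\gamma).$$

The bound extends to $\alpha=0$ by continuity. The added energy is $O(e^{-cT})$, which proves the theorem for large $T$.

For any other $T$, take the process $X$ just built for one large horizon $T_1$. Choose a smooth bijection $\tau:[0,T]\to[0,T_1]$ with $\tau'>0$ and $\tau'(0)=\tau'(T)=1$. The process $\tau'(r)^{-1/2}X_{\tau(r)}$ has noise coefficient $\sqrt2$ and the same endpoints as $X$. Its policy is a rescaling of the old one plus a linear term. It is therefore smooth, of polynomial growth, and of finite energy uniformly over $\mathcal S$.

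For general $d\ge2$, split the coordinates into blocks of size two or three and run the blocks independently. Their energies add. $\square$

### A.3 Proofs of Theorems 4.3 and 4.4

**Proof of (3).** Let $\mathbb Q$ be the stationary OU law. Then

$$\mathrm{KL}(\mathbb P|\mathbb Q)\le\mathcal E+\tfrac12\log2\pi+\tfrac16\le\mathcal E+1.1 .$$

Choose $u_k\in C_c^\infty((0,T)\times\mathbb R)$ with $\Delta_k=\mathbb E_{\mathbb P}\int|u-u_k|^2dr\to0$. By Girsanov's theorem and Pinsker's inequality, the terminal laws $\mu^k_\pm$ obtained from $\psi_\pm$ under $u_k$ converge to $\mu_\pm$ in total variation.

Let $F(r,\cdot)$ be the difference of the two distribution functions at time $r$ under $u_k$. It solves

$$F_r=F_{xx}-(-x+u_k)F_x,\qquad F(0,\cdot)=F_0 .$$

Thus $F\ge0$. Since $F_0\in C_c^3$, the functions $F,F_x,F_{xx}$ are bounded. Fix $\epsilon>0$ and $\vartheta\in(0,1)$, and put $\ell=\log(F+\epsilon)$. Itô's formula under $\mathbb P$ gives

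$$\mathbb E\,\ell(T,X_T)-\mathbb E\,\ell(0,X_0)=\mathbb E\int_0^T\big[2\ell_{xx}+\ell_x^2+(u-u_k)\ell_x\big]dr\ \ge\ -\frac4{1-\vartheta}\,\mathbb E\int_0^T\Phi\,dr-\frac{\Delta_k}{4\vartheta},$$

where $\Phi=-\frac{1-\vartheta}4\big(2\ell_{xx}+(1-\vartheta)\ell_x^2\big)$ is bounded.

For a test function $f$, put $g=f\sqrt\gamma$. Integration by parts gives

$$\int\Phi g^2dx=\int\Big[(1-\vartheta)\ell_xgg'-\tfrac{(1-\vartheta)^2}4\ell_x^2g^2\Big]dx\le\int g'^2dx\le\int f'^2d\gamma+\tfrac12\int f^2d\gamma .$$

So the Feynman–Kac propagator with potential $\Phi$ has norm at most $e^{T/2}$ on $L^2(\gamma)$. In particular, $\mathbb E_{\mathbb Q}\exp\int\Phi\,dr\le e^{T/2}$. The entropy inequality now yields $\mathbb E_{\mathbb P}\int\Phi\,dr\le\mathcal E+1.1+T/2$.

Since $\int_0^1\log F_0=-8$ and $F(T,\cdot)\le\mathrm{TV}(\mu^k_+,\mu^k_-)$, we obtain

$$\log\big(\mathrm{TV}(\mu_+^k,\mu_-^k)+\epsilon\big)\ge-8-\frac{4\mathcal E+4.4+2T}{1-\vartheta}-\frac{\Delta_k}{4\vartheta}.$$

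Let $k\to\infty$, and then $\epsilon,\vartheta\to0$.

**Bias.** Let the two halves of the action space produce next-state densities $\psi_+$ and $\psi_-$. In problem $\pm$, the target policy plays the half $\pm$. The only reward is $\psi_\mp/\psi_\pm$, evaluated at the second state. Both true values equal $1$.

Let $w=d\mu_-/d\mu_+$. The conditional expected rewards given $X_T$ are $w$ and $1/w$ respectively. If both estimators are defined, their errors therefore sum to

$$\int(w+w^{-1}-2)\,d\gamma .$$

The laws $\mu_\pm$ have densities because the energy is finite, and they differ by (3). So this integral is strictly positive.

**Sharp cost.** The lower bound follows from (3). For the upper bound, fix a smooth bump $0\le\chi\le1$ supported in $(0,T)$ and equal to $1$ on an interval. Put $\sigma=1-(1-\iota)\chi$ with $\iota\in(0,1]$. As $\iota$ varies, $\Sigma=\int_0^T\sigma^{-2}dr$ takes every value in $[T,\infty)$.

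Use the total drift $-(\sigma^{-2}-\sigma'/\sigma)x$. From $x\in\mathcal S$ we have $\mathbb EX_r^2\le\sigma(r)^2$ and $X_T\sim N(e^{-\Sigma}x,1-e^{-2\Sigma})$. The distance to $\gamma$ is $O(e^{-\Sigma})$, while

$$\mathcal E\le\tfrac14\int_0^T(\sigma^{-1}-\sigma'-\sigma)^2dr=\tfrac14\Sigma+O_T(\sqrt\Sigma).$$

Take $\Sigma=\log(1/\varepsilon)+O(1)$. $\square$

**Proof of Theorem 4.4.** Let $X_0$ be uniform on $\{0,e_1\}$, and let $\mathcal E<\infty$ be the energy. Put $f=2X_0^1-1$ and $g=\operatorname{sgn}X_T^1$. For either the controlled law or the OU law, let $\varphi$ be the density of $X_{T/2}$, and set

$$a=\sqrt\varphi\;\mathbb E[f|X_{T/2}=\cdot],\qquad b=\sqrt\varphi\;\mathbb E[g|X_{T/2}=\cdot].$$

The Markov property gives $\mathbb E[fg]=\langle a,b\rangle_{L^2}$. Under the OU law, the Gaussian formulas give $\|a\|_2,\|b\|_2\le Ce^{-T/2}$ and $\mathbb E[fg]\ge ce^{-T}$. Under the controlled law, exactness gives $\mathbb E[fg]=0$.

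Changing the law moves $\sqrt\varphi$ by at most $\sqrt{\mathcal E}$ in $L^2$. By Pinsker's inequality and the chain rule, it moves each conditional expectation by at most $\sqrt{2\mathcal E}$ in $L^2$ of the controlled law. So $a$ and $b$ each move by at most $3\sqrt{\mathcal E}$. Hence

$$ce^{-T}\le6Ce^{-T/2}\sqrt{\mathcal E}+9\mathcal E,$$

which implies the claim. $\square$

### A.4 Auxiliary Lemmas

**Lemma 1** Let $w$ be a scalar Brownian motion and let $\sigma,l>0$. Outside an event of probability at most $2(1+2Tl/\sigma)e^{-\sigma l/32}$,

$$\sqrt2\,|w_t-w_s|\le\sigma+l(t-s)\qquad\text{for all }0\le s<t\le T .$$

Outside that event, a process with noise $\sqrt2\,dw$ cannot cross an interval longer than $\sigma$ against a drift of size at least $l$.

*Proof.* Divide time into intervals of length $\sigma/(2l)$. On each one, the oscillation of $\sqrt2w$ exceeds $\sigma/2$ with probability at most $2e^{-\sigma l/32}$. Sum the oscillations over the intervals that meet $[s,t]$. $\square$

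**Lemma 2 (sorting)** Let $Z\subset B(L/3)$ be a product of $h$-separated sets with $\min Z^1\ge2\rho$. Sort onto $Z$ for time $\delta$ from $z\in B(L/3)$. Except with negligible probability, the following hold.

- (i) The path stays in $B(L/2)$. It ends in $B(\rho+h)$ or in $j+B(h/10)$ for some $j\in Z$.
- (ii) If $z\in B(\rho+h)$, the path stays in $B(\rho+1)$.
- (iii) If $z_1\le\frac13\min Z^1$, it ends in $B(\rho+h)$. If $z\in j+B(h/10)$ with $j\in Z$, it ends in that cube.
- (iv) If it ends in $j+B(h/10)$ with $j$ interior, then $z\in j+B(h)$.

*Proof.* Each coordinate has inward drift $\lambda$ when its modulus exceeds $L/3$. So Lemma 1 keeps the path in $B(L/2)$.

Fix a coordinate $\xi$ and one of its possible target sets $F$, and put $D=\operatorname{dist}(\xi,F)$. The distance function is concave, with slopes $\pm1$, on each component of $F^c$. By the Itô–Tanaka formula, there is a Brownian motion $w$ such that

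$$D_t-D_s\le-\lambda(t-s)+\sqrt2(w_t-w_s)$$

on every interval during which $F$ is the target and $\xi\notin F$. By Lemma 1, we may assume that the right side is always at most $h/100-\lambda(t-s)/2$.

So, while its target is unchanged, the coordinate behaves as follows:

- It hits a component of $F$ adjacent to its starting point within time $\delta/2$.
- Until then, $D\le D_0+h/100$.
- Afterwards, it stays within $h/100$ of that component.

The first coordinate has a fixed target. Once it has settled, the other targets are fixed too, which proves (i). In cases (ii)–(iv), the first coordinate never crosses $3\rho/2$. All targets are then fixed from the start, and the three properties give the claims. $\square$

**Lemma 3 (switch)** Let $D\subset B(2L)$ be a box. Let $Y,Y'\subset D$ be $h$-separated sets at distance at least $1$ from $\partial D$. Let $M$ be a stochastic matrix from $Y$ to $Y'$, and let $\delta\le t\le T$. There is a Borel drift on $[0,t]\times D$, bounded by $\rho^C$, with the following property. From any point of $a+B(h/10)$, $a\in Y$, the path leaves $D$ with negligible probability, and its final law is $\approx\sum_bM_{ab}g_b$.

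*Proof.* Both sets have at most $\rho^C$ points. Let $\epsilon$ be a sufficiently large negative power of $\rho$. Choose points

$$w_{ab}\in\epsilon\mathbb Z^d\cap(a+B(h/100)),\qquad w'_{ab}\in\epsilon\mathbb Z^d\cap(b+B(h/100)),$$

all distinct. Fix $\lambda$ afterwards, with $\lambda\epsilon^2\ge\rho^6$. Use four stages of length $t/4$, with drift zero outside the cubes named below.

*Settle.* Use the drift $-\lambda(x-a)$ on $a+B(h/3)$. Exits are negligible by Lemma 1. The explicit OU law at the end is $\approx N(a,I/\lambda)$.

*Split.* Let $w_{ab}(r)$ move at constant speed from $a$ to $w_{ab}$. The density $\varphi_{ab}$ of $N(w_{ab}(r),I/\lambda)$ solves the Fokker–Planck equation with drift $\dot w_{ab}-\lambda(x-w_{ab}(r))$. Hence $\sum_bM_{ab}\varphi_{ab}$ solves it with drift

$$\frac{\sum_bM_{ab}\,\varphi_{ab}\,[\dot w_{ab}-\lambda(x-w_{ab}(r))]}{\sum_bM_{ab}\,\varphi_{ab}} .$$

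This drift is Lipschitz, so the mixture is the law of the corresponding diffusion. It differs from $-\lambda(x-a)$ by at most $\lambda h/50$ in each coordinate. Use it on $a+B(h/3)$, from which exits are again negligible. The resulting law is $\approx\sum_bM_{ab}N(w_{ab},I/\lambda)$.

*Carry.* Move the points $w_{ab}$ to $w'_{ab}$ one at a time. Each moves by $\frac\epsilon2(1,\dots,1)$, follows at most $d$ axis-parallel segments of the shifted lattice, and moves back by $\frac\epsilon2(1,\dots,1)$. Because $d\ge2$, some coordinate is an odd multiple of $\epsilon/2$ along each axis-parallel segment. So the points remain $\epsilon/2$-separated. This is the only place where the construction needs $d\ge2$.

Around each point $w(r)$, use the drift $\dot w-\lambda(x-w(r))$ on $w(r)+B(\epsilon/4)$. These cubes are disjoint, and the speeds are at most $\rho^C$. Except with negligible probability, a particle starts within $\epsilon/8$ of its centre and, by Lemma 1, stays in its cube.

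*Merge.* Repeat the first stage around each $b\in Y'$. A particle carried to $w'_{ab}$ then has law $\approx N(b,I/\lambda)\approx g_b$. $\square$

**Lemma 4 (quadrature from the tail)** For every $a\ge4$ there is $b=b(a,d)>0$ such that the following holds for large $\rho$. For each interior node $j$ of $Z_n$, let $\mu_j$ be a probability measure on $j+B(h)$. Then there are polynomials $\alpha_j$ with $\sum_j\alpha_j=1$ such that, for $z\in B(a\rho)$,

$$\sum_j|\alpha_j(z)|\le e^{bm},\qquad\Big|\phi(z)-\sum_j\alpha_j(z)\int\phi\,d\mu_j\Big|\le e^{-am}$$

for every entire function $\phi$ on $\mathbb C^d$ satisfying $|\phi(x+iy)|\le e^{|y|^2/\delta}$.

*Proof.* Put $Q=2\rho e_1+[0,\rho]^d$, $\Gamma=8a+24$ and $k=\lceil(e^2\Gamma^2da^2+a+1)m\rceil$. Let $P$ be a polynomial of degree at most $k$.

Markov's inequality gives $\sup_Q|\partial_iP|\le(2k^2/\rho)\sup_Q|P|$. Every point of $Q$ is within $2h$ of an interior node, and $hk^2/\rho\to0$. Hence

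$$\sup_Q|P|\le2\max_j\Big|\int P\,d\mu_j\Big| .$$

Chebyshev's growth bound, on the line through $z$ and the centre of $Q$, gives $|P(z)|\le(4a+12)^k\sup_Q|P|$. By the Hahn–Banach theorem, there are weights of $\ell^1$ norm at most $2(4a+12)^k$ such that

$$P(z)=\sum_j\alpha_j(z)\int P\,d\mu_j$$

for all such $P$.

Among all weights with this identity, take those of least Euclidean norm. They depend linearly on the evaluation functional at $z$, so they are polynomials in $z$. Their $\ell^1$ norm is at most $2|Z_n|^{1/2}(4a+12)^k\le\Gamma^k\le e^{bm}$. Taking $P=1$ shows that they sum to one.

Finally, let $P$ be the Taylor polynomial of $\phi$ of degree $k$ at the origin. Apply Cauchy's estimate to $\xi\mapsto\phi(\xi z)$ on the circle $|\xi|=e\Gamma$. On $B(a\rho)\supset Q$ this gives

$$|\phi-P|\le\exp(e^2\Gamma^2da^2m)\,(e\Gamma)^{-k}.$$

The quadrature error is at most $1+\Gamma^k$ times this bound, which is at most $e^{-am}$ by the choice of $k$. $\square$
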